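# Treewidth Governs the Worst-Case Cost of Missing Values in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a precision matrix supported on a graph $G$ when each entry of the data is observed independently with probability $\gamma$. The loss is squared Hellinger distance, and no bound is placed on the condition number. For every fixed graph of treewidth $w$, we show that as $\gamma\to0$ the minimax cost of the missing values is of order at most $\gamma^{-(w+1)}$ and at least $\gamma^{-s}$, where $s\ge w/\mathrm{polylog}(w)$. The familiar factor $\gamma^{-2}$ is valid uniformly over the model exactly when $G$ is a forest. If an average record contains fewer than $s/(2e)$ entries, then $2^s$ records are needed for constant accuracy. The lower bounds use ill-conditioned matrices. They rest on a structural theorem: once wires may cross through a planar gadget, every graph of treewidth $w$ contains every graph of size $w/\mathrm{polylog}(w)$.

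## 1. Introduction

A Gaussian graphical model restricts the precision matrix of a random vector to be supported on a graph $G=(V,E)$. With complete data, the difficulty of estimating the distribution is determined by the number of parameters. Devroye et al. (2020) showed that the minimax error in total variation is of order $\min\{1,\sqrt{(|V|+|E|)/n}\}$. The shape of the graph plays no further role, and no assumption on eigenvalues is needed.

Data sets are often incomplete. One can then maximize the observed likelihood (Städler & Bühlmann, 2012), or estimate each covariance from the records containing both variables and pass the result to a complete-data method. Kolar & Xing (2012) analyzed the second approach. Under an irrepresentability condition, and with constants depending on norms of the true parameters, they showed that observing each entry with probability $\gamma$ multiplies the sufficient sample size by $\gamma^{-2}$. They noted that $\gamma$ may tend to zero, checked their scalings on a chain graph, and asked for lower bounds that capture the dependence on $\gamma$. Related guarantees were obtained by Loh & Wainwright (2012) and Fan et al. (2019). Minimax rates for covariance matrices were found by Lounici (2014) and Cai & Zhang (2016). In this literature the effective sample size is the number of times a *pair* is observed.

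We ask what missing values cost in the full graphical model, where complete data require no conditioning assumption. Pairs are then insufficient. Suppose that $X_1+X_2+X_3$ has variance of order one, while the vector has enormous variance in the two orthogonal directions. Doubling the variance of the sum changes the joint law substantially and leaves every bivariate marginal almost unchanged. A clique on $r$ vertices gives the same effect for marginals of size $r-1$. The question is what happens for a general graph, which may have degree three and no short cycles.

We show that the answer is treewidth. For **every** graph of treewidth $w$, the number of variables that must be observed together lies between $w/\mathrm{polylog}(w)$ and $w+1$, and so does the exponent of $1/\gamma$. The exponent is exactly $w+1$ for chordal graphs and for $w\le3$, and it is of order $w$ for planar graphs. On a cubic expander with $p$ vertices, $O(p)$ complete records give constant accuracy. With $\gamma=1/\mathrm{polylog}(p)$, the same task takes $\exp(p/\mathrm{polylog}(p))$ records.

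Throughout, values are missing completely at random and the mean is zero. The lower bounds hold even when $G$ is known. They are worst-case statements over all positive definite matrices supported on $G$, and they are informative when records typically contain fewer than $w/\mathrm{polylog}(w)$ entries. They do not contradict the $\gamma^{-2}$ bounds for well-conditioned models.

## 2. Problem setup

Let $G$ have $p$ vertices. A symmetric matrix is *supported on* $G$ if its off-diagonal entries vanish outside the edges. Let $\mathcal M(G)$ be the set of positive definite matrices supported on $G$, and put $P_\Omega=N(0,\Omega^{-1})$.

A record is a pair $(R,X_R)$, where $X\sim P_\Omega$ and the random set $R\subseteq V$ is independent of $X$. We observe $n$ independent records. In the *Bernoulli model*, each vertex belongs to $R$ independently with probability $\gamma$.

Write $\mathrm H^2(P,P')=1-\int\sqrt{dP\,dP'}$. The minimax risk is
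$$
\mathcal R_n=\inf_{\hat\Omega\succ0}\ \sup_{\Omega\in\mathcal M(G)}\mathbb E\,\mathrm H^2(P_{\hat\Omega},P_\Omega).
$$
Up to absolute constants, the loss is $\min\{1,\|\Omega^{-1/2}\hat\Omega\Omega^{-1/2}-I\|_F^2\}$, a relative Frobenius error.

The *treewidth* $w$ of $G$ is one less than the smallest clique number of a chordal supergraph. A graph $F$ is a *minor* of $G$ if its vertices can be represented by disjoint connected sets in $G$, called branch sets, so that adjacent vertices have adjacent branch sets. The letters $c,C$ denote positive absolute constants.

The lower bounds are expressed through the following parameter.

**Definition.** The *hiding number* $s(G)$ is the largest integer $s$ with this property: for all $\delta\in(0,1/2]$ and $\eta>0$, there are $\Omega,\Omega'\in\mathcal M(G)$ with $|\mathrm H(P_\Omega,P_{\Omega'})-\delta|<\eta$ whose marginals on every set of fewer than $s$ vertices are within Hellinger distance $\eta$.

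## 3. Plug-in estimators and related procedures

### 3.1. Estimators based on available cases

Suppose first that $G$ is known. A chordal supergraph of clique number $w+1$ gives an ordering of $V$ and a set $N_a$ of at most $w$ predecessors of each vertex $a$, such that every law in the model factorizes as $\prod_aP(x_a\mid x_{N_a})$ (Lauritzen, 1996). Write
$$
X_a\mid X_{N_a}\sim N(\theta_a^\top X_{N_a},\tau_a).
$$
Estimate $\theta_a$ by least squares and $\tau_a$ by the unbiased residual variance, using the $m_a$ records that contain $N_a\cup\{a\}$. With $\hat\theta_a$ padded by zeros, set
$$
\hat\Omega=\sum_a\hat\tau_a^{-1}(e_a-\hat\theta_a)(e_a-\hat\theta_a)^\top. \tag{1}
$$
If some $m_a<2w+6$, return the identity instead.

If only $w$ is known, let $\hat S_A$ be the empirical second-moment matrix of $X_A$ over the records containing $A$, for each $|A|=w+1$. Solve the convex program
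$$
\max_{K_A\succeq0}\ \log\det\Big(\sum_AK_A\Big)-\sum_A\operatorname{tr}(K_A\hat S_A), \tag{2}
$$
where $K_A$ vanishes outside $A\times A$, and return $\tilde\Omega=\sum_AK_A$.

### 3.2. Related work

Estimator (1) uses the classical factorization of a decomposable model. Program (2) optimizes over matrices of bounded factor width (Boman et al., 2005), and its analysis resembles that of Soloff et al. (2020) for M-matrices. Our main contribution is the converse.

Dasarathy (2019) and Vinci et al. (2019) study graph recovery when only certain sets of variables are observed together. Treewidth is known to obstruct efficient computation, under complexity assumptions (Chandrasekaran et al., 2008; Marx, 2010). The obstruction here is statistical and unconditional. Degenerate positive semidefinite matrices supported on a graph also underlie the minor-monotone parameters of Colin de Verdière (1998) and Laurent & Varvitsiotis (2014).

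Our algebraic construction adapts polynomial secret sharing and its multiplication rule (Shamir, 1979; Ben-Or et al., 1988). Protecting a fast Fourier transform by a generic evaluation point is an idea of Goudarzi et al. (2018). The crossing gadget is a real analogue of the Boolean crossover (McColl, 1981).

The graph argument draws on well-linked decompositions (Andrews, 2010; Chuzhoy, 2012), the random splitting of Rao & Zhou (2010), and vertex sampling (Censor-Hillel et al., 2017). Embeddings of nearly linear size are known when paths may share vertices (Marx, 2010; Chekuri & Chuzhoy, 2015). They do not suffice here, because a vertex carries only one real variable. Extracting one large grid minor does not suffice either, since a graph of treewidth $w$ may have only $O(w)$ vertices.

## 4. Theoretical results

We first bound the risk for an arbitrary distribution of $R$.

**Lemma 1.** *For every graph $G$ of treewidth $w$,*
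$$
\frac1{256}\min\Big\{1,\frac1{n\,\mathbb P(|R|\ge s(G))}\Big\}\le\mathcal R_n\le C\sum_a\frac{w+1}{n\,\mathbb P(R\supseteq N_a\cup\{a\})}.
$$

*Proof.* Let $\pi_a=\mathbb P(R\supseteq N_a\cup\{a\})$. The upper bound is trivial unless $n\pi_a\ge4w+12$ for all $a$. By Chebyshev's inequality, all $m_a\ge n\pi_a/2$ except with probability $\sum_a4/(n\pi_a)$. Condition on patterns for which this holds. For estimator (1),
$$
2\,\mathrm{KL}(P_\Omega\|P_{\hat\Omega})=\sum_a\Big[\log\frac{\hat\tau_a}{\tau_a}+\frac{\tau_a+\mathcal E_a}{\hat\tau_a}-1\Big],
$$
where $\mathcal E_a=(\hat\theta_a-\theta_a)^\top\operatorname{Cov}(X_{N_a})(\hat\theta_a-\theta_a)$.

Put $d=|N_a|$. Then $(m_a-d)\hat\tau_a/\tau_a\sim\chi^2_{m_a-d}$ independently of $\mathcal E_a$, and $\mathbb E\mathcal E_a=\tau_ad/(m_a-d-1)$. The logarithm has nonpositive mean. So the $a$-th term has mean at most
$$
\Big(1+\frac d{m_a-d-1}\Big)\frac{m_a-d}{m_a-d-2}-1\le\frac{C(w+1)}{m_a}.
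$$
The upper bound follows from $\mathrm H^2\le\mathrm{KL}$.

For the lower bound, put $u=\mathbb P(|R|\ge s(G))$ and $\delta^2=\min\{1/4,1/(16nu)\}$. Take $\Omega,\Omega'$ from the definition of $s(G)$. The laws of one record have squared Hellinger distance at most $\eta^2+u(\delta+\eta)^2$. For small $\eta$, the laws of $n$ records therefore have squared Hellinger distance at most $1/8$, and total variation at most $1/2$. Le Cam's two-point bound gives $\mathcal R_n\ge(\delta-\eta)^2/16$. Let $\eta\to0$. ∎

The main theorem compares the two graph parameters in Lemma 1.

**Theorem 2.** *Every graph $G$ of treewidth $w$ satisfies*
$$
\frac{c\,w}{\log^C(w+2)}\le s(G)\le w+1.
$$
*Moreover, $s(G)\ge r$ if $G$ has a $K_r$ minor, and $s(G)\ge cw$ if $G$ is planar.*

The proof occupies Section 5. To state its consequences, call $\sup_n n\mathcal R_n$ the *cost* of the model. This is the best constant in a risk bound of order $1/n$.

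**Corollary 3.** *In the Bernoulli model, with $s=s(G)$,*
$$
\frac1{256}\min\Big\{1,\frac1n\Big(\frac s{ep\gamma}\Big)^{s}\Big\}\le\mathcal R_n\le\frac{Cp(w+1)}{n\gamma^{w+1}}.
$$
*In particular:*

1. *For fixed $G$ and $\gamma\to0$, the cost is $O(\gamma^{-2})$ if and only if $G$ is a forest.*
2. *For fixed $G$ that is chordal or has $w\le3$, the cost is of exact order $\gamma^{-(w+1)}$.*
3. *If $p\gamma\le s/(2e)$ and $n\le2^s$, then $\mathcal R_n\ge1/256$.*

*Proof.* Use $\mathbb P(|R|\ge s)\le\binom ps\gamma^s\le(ep\gamma/s)^s$ in Lemma 1. Forests have $w\le1$, and all other graphs have a $K_3$ minor. Chordal graphs and graphs with $w\le3$ have a $K_{w+1}$ minor. ∎

Cubic expanders have treewidth proportional to $p$, so part 3 gives the example in the introduction.

**Corollary 4.** *Let $k^*(G)$ be the least $k$ for which some distribution of $R$ with $|R|\le k$ gives $\mathcal R_n\to0$. Then $cw/\log^C(w+2)\le k^*(G)\le w+1$.*

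*Proof.* If always $|R|<s(G)$, the risk stays at least $1/256$. If $R=N_a\cup\{a\}$ for a uniformly chosen $a$, the risk tends to zero. Thus $s(G)\le k^*(G)\le w+1$. ∎

This argument also proves the upper bound in Theorem 2. For fixed accuracy, the exponent $w+1$ does not require knowledge of the graph.

**Proposition 5.** *In the Bernoulli model, let $k=w+1$, $p\ge2$ and $n\gamma^k\ge Ck\log p$. With probability at least $1-1/p$, program (2) has a solution, and*
$$
\mathrm H^2(P_{\tilde\Omega},P_\Omega)\le Cp\sqrt{\frac{k\log p}{n\gamma^k}}.
$$

*Proof.* Let $\Sigma=\Omega^{-1}$. Binomial and Wishart tail bounds, with a union bound over at most $p^k$ sets, show that with the stated probability
$$
(1-\varepsilon)\Sigma_{AA}\preceq\hat S_A\preceq(1+\varepsilon)\Sigma_{AA}\quad\text{for all }A,
$$
where $\varepsilon=C'\sqrt{k\log p/(n\gamma^k)}\le1/2$. Every $\hat S_A$ is then positive definite, so the maximum is attained.

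Optimality under scaling gives $\sum_A\operatorname{tr}(K_A\hat S_A)=p$, whence $\operatorname{tr}(\tilde\Omega\Sigma)\le p/(1-\varepsilon)$. The population version of (1) is a feasible decomposition of $\Omega$. Comparing objective values gives $\log\det\tilde\Omega\ge\log\det\Omega-\varepsilon p$. Hence $2\,\mathrm{KL}(P_\Omega\|P_{\tilde\Omega})\le3\varepsilon p$. ∎

## 5. Proof of Theorem 2

We construct a graph of size $O(r\log r)$ with hiding number at least $r$. We then show that it can be realized, with crossings, in any graph of treewidth $r\,\mathrm{polylog}(r)$.

### 5.1. Linear constraints and hidden variances

Large entries in a precision matrix can enforce linear equations.

**Lemma 6.** *Let $Q\succeq0$ be supported on $G$, and let $L$ be an injective linear map with range $\ker Q$. For $i=1,2$, let $D_i$ be supported on $G$ with $L^\top D_iL\succ0$, and let $Y_i\sim N(0,(L^\top D_iL)^{-1})$.*

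*Then $MQ+D_i\in\mathcal M(G)$ for large $M$. As $M\to\infty$, the Hellinger distance between these two models tends to $\mathrm H(Y_1,Y_2)$. The distance between their marginals on a set $A$ has upper limit at most $\mathrm H((LY_1)_A,(LY_2)_A)$.*

*Proof.* Let the columns of $U$ span the range of $Q$, with $U^\top QU=I$. In the coordinates $x=Ly+M^{-1/2}U\xi$, the precision matrix $MQ+D_i$ converges to $\operatorname{diag}(L^\top D_iL,I)$. The model is therefore within $o(1)$ of the law of $LY_i+M^{-1/2}U\xi$, where $\xi$ is standard normal and independent of $Y_i$. The change of coordinates is invertible, which gives the first limit. The second follows by data processing. ∎

**Lemma 7.** *We have $s(K_r)\ge r$. For each power of two $r\ge2$, there is a graph $F_r$ with $O(r\log r)$ vertices and edges and $s(F_r)\ge r$.*

*Proof.* We first give a criterion. Suppose that $L$ in Lemma 6 has domain $\mathbb R^r$, and that a unit vector $z$ satisfies:

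(a) $z$ is outside the span of any $r-1$ rows of $L$;

(b) both $zz^\top$ and $I$ have the form $L^\top DL$ with $D$ supported on $G$.

We claim that $s(G)\ge r$. By (b), for any $v,\nu>0$ we can realize the precision matrix $(v^{-1}-\nu)zz^\top+\nu I$. The corresponding vector is $Y=\zeta z+\nu^{-1/2}Y^\perp$, where $\zeta\sim N(0,v)$ and $Y^\perp$ is an independent standard normal vector in $z^\perp$. Two suitable values of $v$ give Hellinger distance $\delta$, whatever $\nu$ is.

If $|A|<r$, then (a) gives a vector $u$ with $u^\top z=1$ and $(Lu)_A=0$. Thus $(LY)_A$ is a function of
$$
\nu^{1/2}(Y-\zeta u)=Y^\perp+\nu^{1/2}\zeta(z-u).
$$
Since $z-u\in z^\perp$, this Gaussian vector converges to $Y^\perp$ in Hellinger distance as $\nu\to0$, for both values of $v$. Lemma 6 proves the claim.

For $K_r$, take $Q=0$, $L=I$ and $z=r^{-1/2}(1,\dots,1)$.

For $F_r$, put $f_y(\theta)=\sum_{j<r}y_j\cos j\theta$ and $\theta_l=\pi l/(2r)$ for $0\le l\le2r$. A fast Fourier transform of length $4r$, written in real arithmetic, computes all $f_y(\theta_l)$ with $O(r\log r)$ gates of the form $x_c=\lambda x_a+\lambda'x_b$. The vertices of $F_r$ are the inputs and the gates, and the variables of each gate are joined into a clique. Let $Q$ be the sum of the squared gate equations. Its kernel is parametrized by the inputs, which defines $L$.

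The curve $(\cos j\theta)_{j<r}$, $\theta\in[0,\pi]$, meets each proper subspace finitely often, because a nonzero $f_y$ is a nonzero polynomial in $\cos\theta$. Choose $\theta$ so that this point avoids all the spans in (a), and normalize the point to obtain $z$.

Since $f_y^2$ has degree at most $2r-2$ in $\cos\theta$, Lagrange interpolation gives coefficients $\lambda_l$, independent of $y$, with
$$
f_y(\theta)^2=\sum_l\lambda_lf_y(\theta_l)^2.
$$
Thus a diagonal matrix on the outputs represents $zz^\top$. A diagonal matrix on the inputs represents $I$. This proves (b). ∎

We next introduce crossings. The *switchboard* $B_m$ is an $m\times m$ array of tiles. Tile $(i,j)$ consists of a four-cycle $\mathsf W_{ij}\mathsf N_{ij}\mathsf E_{ij}\mathsf S_{ij}$ and a center $\mathsf C_{ij}$ adjacent to all four. Neighboring tiles are joined by the edges $\mathsf E_{ij}\mathsf W_{i,j+1}$ and $\mathsf S_{ij}\mathsf N_{i+1,j}$. The vertices $\mathsf W_{i1}$ are the *roots*.

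Give $\mathsf W_{ij},\mathsf C_{ij},\mathsf E_{ij}$ the label $i$, and $\mathsf N_{ij},\mathsf S_{ij}$ the label $j$. To *collapse* a switchboard subgraph is to identify its vertices of equal label, retaining all adjacencies. The resulting $m$ vertices form a clique.

Each tile is planar and of bounded size. Hence $B_m$ is a minor of the $Cm\times Cm$ grid. By using $m$ extra columns to spread the roots apart, we may require their branch sets to contain the first $m$ vertices of the first column.

**Lemma 8.** *If $F$ is a minor of $G$, then $s(G)\ge s(F)$. If $F$ is obtained from $G$ by collapsing vertex-disjoint switchboards, then $s(G)\ge s(F)/2$.*

*Proof.* For a minor, let $Q$ be the sum of $(x_a-x_b)^2$ over edges inside branch sets and of $x_a^2$ over unused vertices. Then $L$ copies $y_u$ to the branch set of $u$. Every matrix supported on $F$ equals $L^\top DL$ for some $D$ supported on $G$. Each coordinate of $Ly$ involves at most one coordinate of $y$, so Lemma 6 applies.

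For switchboards, fix $\varepsilon>0$. Impose equality along edges between tiles, the equations $\mathsf W_{ii}=\mathsf N_{ii}$, and in every tile
$$
\mathsf C=\mathsf W+\varepsilon\mathsf N,\qquad \mathsf C=\mathsf E+\varepsilon\mathsf N,\qquad \mathsf C=\mathsf E+\varepsilon\mathsf S.
$$
Each equation involves an edge or a triangle, so their sum of squares $Q$ is supported on $G$. In a solution, each noncentral vertex of label $i$ carries a common value $y_i$, and $\mathsf C_{ij}=y_i+\varepsilon y_j$. Vertices outside the switchboards are free. This defines $L_\varepsilon$.

Given $\Omega\in\mathcal M(F)$, choose $D$ supported on $G$ with $L_0^\top DL_0=\Omega$. Then $L_\varepsilon^\top DL_\varepsilon\to\Omega$ as $\varepsilon\to0$. Each coordinate of $L_\varepsilon y$ involves at most two coordinates of $y$. Now fix a pair from the definition of $s(F)$, choose $\varepsilon$ small, and then choose $M$ large in Lemma 6. ∎

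The remaining ingredient concerns graphs alone.

**Theorem 9.** *From any graph of treewidth $w$, by taking a minor and then collapsing vertex-disjoint switchboards, one can obtain a graph $\Gamma$ that contains as a minor every graph with at most $cw/\log^C(w+2)$ vertices and edges.*

*Proof of Theorem 2.* Take the largest $F_r$ permitted by Theorem 9. Lemmas 7 and 8 give $s(G)\ge r/2$, which is the general bound. Bounded values of $w$ are covered by $s(G)\ge1$. The same lemmas give the statement about clique minors. A planar graph of treewidth $w$ has a grid minor of side $cw$ (Robertson et al., 1994), and $s(B_m)\ge m/2$. This gives the planar bound. ∎

### 5.2. Tools for Theorem 9

We use seven known results. Write $\partial A$ for the set of edges leaving a vertex set $A$. A *separation* $(A,B)$ is a pair of sets covering the vertices with no edge between $A\setminus B$ and $B\setminus A$. Its order is $|A\cap B|$.

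**(F1)** A graph of treewidth $w$ has a minor of maximum degree at most three, with $O(w^5)$ vertices and treewidth at least $w/\mathrm{polylog}(w)$ (Chekuri & Chuzhoy, 2015).

**(F2)** A graph of treewidth $w$ has a set $T$ with $|T|\ge w/4$ and $|\partial A|\ge\min\{|A\cap T|,|T\setminus A|\}$ for every $A$ (see Harvey & Wood, 2017).

**(F3)** A graph of treewidth $w$ has a grid minor of side at least $cw^c$ (Chekuri & Chuzhoy, 2016).

**(F4)** Let $1\le m\le m'$. Suppose a graph has a grid minor of side at least $Cm'^2$ and a set $Z$ of $m$ vertices. Suppose no separation $(A,B)$ of order less than $m$ has $Z\subseteq A$ and all branch sets of some row inside $B$. Then the graph has a grid minor of side $m'$ in which the first $m$ branch sets of the first column each contain a vertex of $Z$ (Marx et al., 2017).

**(F5)** A weighted graph with at most $N$ vertices and minimum cut at least $W_0>0$ has at most $(2N)^{2j}$ cuts of weight at most $jW_0$, for each integer $j\ge1$ (Karger & Stein, 1996).

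**(F6)** On $r$ points, $r$ even, one can adaptively choose $O(\log^2r)$ bisections so that, whatever perfect matching across each is returned, the union of the matchings has edge expansion at least $1/2$ with positive probability (Khandekar et al., 2009).

**(F7)** An $r$-vertex graph with maximum degree at most $d$ and edge expansion at least $a\in(0,1)$ contains as a minor every graph with at most $c(a/d)^Cr/\log r$ vertices and edges (Chuzhoy & Nimavat, 2019).

We also use an elementary grouping fact. A tree of maximum degree $\Delta$, with vertex weights at most $g$ and total weight at least $g$, splits into subtrees with weights in $[g,(\Delta+2)g]$. To see this, repeatedly remove a minimal rooted subtree of weight at least $g$, and attach the remainder to an adjacent part.

By (F1) and (F2), we may pass to a connected minor $G_0$ of maximum degree at most three. It has at most $N=Cw^5$ vertices and a set $T$ as in (F2) with $|T|\ge w/\mathrm{polylog}(w)$. Set
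$$
\ell=\lceil\log4N\rceil,\quad \kappa=\ell^{11},\quad \alpha=\frac1{160\kappa\ell},\quad q=24\kappa^4,\quad g=\frac{4q}\alpha.
$$
Then let $\beta$ be a sufficiently large fixed power of $\ell$, and put $b=2\kappa\beta$. "Polylogarithmic" means bounded by a fixed power of $\ell$. Theorem 9 is vacuous for bounded $w$ if $c$ is small. We may therefore assume that $|T|$ exceeds each polylogarithmic quantity that arises.

The proof has two stages. We first use switchboards to obtain a graph with high vertex connectivity. We then find an expander minor in that graph.

### 5.3. Well-linked clusters

Attach a dangling half-edge to each vertex of $T$. The *ends* of $S\subseteq V(G_0)$ are its boundary edges and its dangling half-edges. Their number is $o(S)=|\partial S|+|S\cap T|$, which is positive for nonempty $S$.

Call $S$ *well linked* if every split of $S$ into two parts, carrying $o_1$ and $o_2$ of its ends, cuts at least $\alpha\min\{o_1,o_2\}$ edges. Such a set is connected.

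**Lemma 10.** *For $b_0\ge4$, every $U\subseteq V(G_0)$ can be partitioned into well-linked clusters, each with at most $b_0$ ends, with the following property. Any union $S$ of clusters with $o(S)\le b_0$ contains at most $o(S)/(16\kappa)$ edges between different clusters.*

*Proof.* Among partitions into well-linked sets with at most $b_0$ ends, take one with the fewest edges between parts. The partition into singletons is a candidate. It suffices to show that any $S$ with $o(S)\le b_0$ has an admissible partition cutting at most $o(S)/(16\kappa)$ edges.

Starting from $S$, split any part that is not well linked. Suppose its $o$ ends divide as $o_1\le o_2$, and $e<\alpha o_1$ edges are cut. The new parts have $o_1+e\le0.6\,o$ and $o_2+e\le o$ ends. Put $\sigma=10\alpha$, so that $0.6^\sigma\le1-4\alpha$. Then
$$
(o_1+e)^{1+\sigma}+(o_2+e)^{1+\sigma}\le o^\sigma\big[(1+\alpha)(1-4\alpha)o_1+o_2+\alpha o_1\big]\le o^{1+\sigma}.
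$$
The final parts therefore have at most $o(S)^{1+\sigma}$ ends in total. The number of cut edges is at most $o(S)(o(S)^\sigma-1)/2\le\sigma\ell\,o(S)=o(S)/(16\kappa)$. ∎

A well-linked set $U$ with $o(U)>\beta$ can be split, by the grouping fact, into connected *cells*. Each cell carries between $g$ and $5g$ ends of $U$.

**Lemma 11.** *For such a set $U$, let $Z$ consist of $m$ vertices in distinct cells, where $1\le m\le q$. Then $G_0[U]$ can be contracted to a graph having $B_m$ as a spanning subgraph, with one vertex of $Z$ in each root.*

*Proof.* Apply Lemma 10 to $U$ with $b_0=9q/\alpha$, and contract the clusters. Suppose the resulting graph has treewidth less than $k$. Deleting at most $k$ clusters then leaves components that each carry at most half the ends of $U$. Either the deleted clusters carry at least a quarter of these ends, or some union of components carries between a quarter and three quarters. In both cases $kb_0\ge\alpha\,o(U)/4$.

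By (F3) and the choice of $\beta$, there is thus a grid minor whose branch sets are unions of clusters, and whose side exceeds both $3b_0$ and the threshold of (F4) for $m'=Cq$.

We check the separation hypothesis of (F4). Let $(A,B)$ be a separation of $G_0[U]$ of order less than $m$ with $Z\subseteq A$, and put $B^\circ=B\setminus A$. Some cell meeting $Z$ avoids $A\cap B$, so it lies in $A$. At most $3q$ edges join $B^\circ$ to $A$, and $A$ carries at least $g>3q/\alpha$ ends of $U$. Hence $B^\circ$ carries at most $3q/\alpha$ of them, and $o(B^\circ)\le6q/\alpha$.

At most $3q$ clusters are split by $B^\circ$. In each, move the side carrying fewer of that cluster's ends across the cut. Since clusters are well linked, this adds at most $3q/\alpha$ ends in total. We obtain a union of clusters with at most $b_0$ ends. By Lemma 10, its clusters have at most $2b_0$ ends altogether, so there are at most $2b_0$ of them. Consequently $B$ meets at most $2b_0+4q\le3b_0$ clusters and cannot contain a row.

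Now (F4) gives a rooted grid, and hence a rooted $B_m$ minor. Absorb the unused vertices of $U$ into adjacent branch sets. ∎

### 5.4. A highly connected graph

**Lemma 12.** *By contracting edges of $G_0$ and collapsing disjoint switchboards, one can obtain a connected graph $\Gamma$ of polylogarithmic maximum degree, with each vertex designated heavy or light, such that:*

1. *light vertices are pairwise nonadjacent, and there are more than $\kappa$ heavy vertices;*
2. *after deleting fewer than $\kappa$ vertices, all remaining heavy vertices lie in one component;*
3. *there are vertex weights $\mu\le b$, of total $|T|$, with $\min\{\mu(A),\mu(A^c)\}\le2b|\partial A|$ for all $A$.*

*Proof.* Apply Lemma 10 to $V(G_0)$ with $b_0=b$. Call a cluster a *hub* if it has more than $\beta$ ends, and a *blob* otherwise. Repeatedly merge two adjacent blobs whose union has at most $\beta$ ends. Hubs and the final blobs are the *pieces*.

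A piece is *heavy* if it has more than $\beta/2$ ends, and *light* otherwise. Light pieces are pairwise nonadjacent. Each is adjacent to a heavy piece, so there are at least $|T|/(2b^2)>\kappa+1$ heavy pieces. By (F2), each heavy piece has more than $\beta/4$ boundary edges.

*Step 1: cuts are large.* Let $X$ consist of fewer than $\kappa$ blobs. Divide the other pieces into sides $A,A'$, each containing a heavy piece. We claim that at least $\beta/8$ edges join the sides.

Suppose not, and let $A$ be a side containing at most half of $T$. Then $|A\cap T|\le|\partial A|\le\kappa\beta$, so $o(A\cup X)\le2\kappa\beta=b$. By Lemma 10, $A\cup X$ contains at most $\beta/8$ edges between clusters. But a heavy piece in $A$ sends more than $\beta/8$ edges to the rest of $A\cup X$, a contradiction.

*Step 2: a weighted graph on the heavy pieces.* A *port* is a boundary edge of a heavy piece, viewed from that piece. Define *links* between ports of different heavy pieces as follows.

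- An edge between heavy pieces is a link of weight one.
- If a light blob has $j$ boundary edges, each pair of them leading to different pieces is a link of weight $1/j$.

The links at any port have total weight at most one.

Let $X$ now consist of fewer than $\kappa$ objects, each a blob or a port of a hub. Let $\mathcal L_X$ be the graph on the heavy pieces outside $X$ formed by the links that use no member of $X$. We claim that its minimum cut is at least
$$
W_0=\beta/(1000\kappa).
$$
Fix a cut, and at first ignore the deleted ports. A light blob outside $X$ with $a$ and $a'$ edges to the two sides contributes weight $aa'/j$. Put $m=\min\{a,a'\}$ and assign the blob to its majority side. Step 1 gives $e_0+\sum m\ge\beta/8$, where $e_0$ counts the direct edges across the cut.

Blobs with $a+a'\ge j/2$ contribute at least $m/4$. If these blobs and $e_0$ account for at least $\beta/16$, the cut has weight at least $\beta/64$.

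The other blobs send most of their edges to $X$, so their values of $j$ sum to at most $2\kappa\beta$. If they account for at least $\beta/16$, then Cauchy–Schwarz bounds the weight below by
$$
\sum\frac{m^2}j\ge\frac{(\beta/16)^2}{2\kappa\beta}=\frac\beta{512\kappa}.
$$
Deleted ports remove weight at most $\kappa$. This proves the claim.

*Step 3: selecting few ports.* Split each hub into cells, and let each cell independently nominate one of its ends uniformly at random. All ports of heavy blobs count as nominated. Put $\rho=\kappa^3/\beta$.

Consider a link of weight $\omega$ whose ports have nomination probabilities $1/n_1$ and $1/n_2$. If both are nominated, keep the link with probability $\rho\omega n_1n_2\le1$, independently of other links.

For a family of links of total weight $W$, let $Y$ be the expected number kept, given the nominations. Then $\mathbb EY=\rho W$. Changing the nomination in cell $i$ changes $Y$ by at most $25g^2\rho\min\{1,W_i\}$, where $W_i$ is the family's weight at that cell. Since $\sum_iW_i\le2W$, the bounded differences inequality gives
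$$
\mathbb P(|Y-\rho W|\ge u)\le2\exp\Big(-\frac{u^2}{625g^4\rho^2W}\Big). \tag{3}
$$
Our choice of $\beta$ ensures $\rho\le1/(2500g^4)$. Taking $u=\rho W/2$ shows that no link of the family is kept with probability at most $3e^{-\rho W/2}$.

We have $\rho W_0=\kappa^2/1000$. By (F5), the probability that the kept links fail to connect some $\mathcal L_X$ is at most
$$
(5N)^\kappa\sum_{j\ge1}3(2N)^{2j+2}e^{-j\kappa^2/2000}=o(1).
$$
The links at a hub have weight at most $b$. By (3) with $u=\rho b$, followed by Chernoff's inequality, more than $12\rho b=q$ of them are kept with probability at most $3e^{-\kappa^4}$.

We may therefore fix an outcome in which the kept links connect every $\mathcal L_X$ and use at most $q$ ports of each hub. These ports lie in distinct cells.

*Step 4: constructing $\Gamma$.* Contract each blob. In each hub, apply Lemma 11 to the vertices carrying the used ports, and collapse the switchboard. The hub becomes a clique with one vertex for each used port. Retain all adjacencies inherited from $G_0$, including those not used by kept links.

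Declare the clique vertices and the heavy blobs to be heavy. The maximum degree is at most $b+q$, and property 1 holds. A set of fewer than $\kappa$ vertices corresponds to a set $X$ in Step 2. The surviving kept links and the hub cliques give property 2.

Let $\mu$ count the vertices of $T$ represented by each vertex of $\Gamma$. Given $A\subseteq V(\Gamma)$, let $A^*$ be the union of the pieces that meet $A$. A piece of $A^*$ that is split by $A$, or has an edge leaving $A^*$, contains the inner endpoint of an edge of $\partial A$. There are at most $|\partial A|$ such pieces. Thus $A^*$ has at most $b|\partial A|$ boundary edges in $G_0$, and its weight exceeds $\mu(A)$ by at most $b|\partial A|$. Property 3 follows from (F2). ∎

### 5.5. Finding an expander

Let $\Delta$ be the maximum degree of $\Gamma$. Choose $t=O(\ell^2)$ large enough for (F6) on up to $N$ points. We divide $\Gamma$ into $t+1$ parts that each retain its cut structure.

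**Lemma 13.** *There are a polylogarithmic $\Lambda$ and a partition of $V(\Gamma)$ into $t+1$ classes with the following property. Each class $S$ contains a connected set $D$ and admits a map $f:V(\Gamma)\to D$ such that:*

1. *every heavy vertex $v$ is adjacent to $f(v)$, and is within distance two of a heavy vertex of $D$;*
2. *if $X\subseteq S$ and $A$ is a union of components of $\Gamma[S\setminus X]$, then $|\partial f^{-1}(A)|\le\Lambda|X|$.*

*Proof.* Assign classes independently and uniformly. It suffices to show that a given class fails with probability $O(1/N)$.

Put $J=\lceil\log_2N\rceil$. Couple the class so that it contains independent vertex samples $S_0,\dots,S_{J+1}$, each of rate
$$
\phi=\frac1{(t+1)(J+2)}\ge c\ell^{-3}.
$$
Note that $(1-\phi^3)^\kappa\le e^{-c\ell^2}$.

*Domination.* By Menger's theorem, each heavy vertex $v$ has $\kappa$ paths to other heavy vertices that are disjoint except at $v$. Stop each path at its next heavy vertex. It then has at most two vertices besides $v$. With high probability, every heavy $v$ has such a path lying, apart from $v$, in $S_0$.

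Let $D_j$ be the union of the components of $\Gamma[S_0\cup\dots\cup S_j]$ that contain a heavy vertex. Every heavy vertex has a neighbor in $D_0$ and is within distance two of a heavy vertex of $D_0$. In particular, later samples create no new components of $D_j$.

*Connectivity.* Suppose $D_j$ is disconnected, and let $K$ be a component. Choose heavy vertices in $K$ and in another component, and join them by $\kappa$ internally disjoint paths.

On each path, take the first heavy vertex that is in or adjacent to $D_j\setminus K$. The preceding heavy vertex has a neighbor in $K$. The segment between these two has at most three vertices. If its vertices other than the ends of the whole path belong to $S_{j+1}$, then $K$ merges with another component. These $\kappa$ events are independent, and each has probability at least $\phi^3$.

A union bound shows that the number of components at least halves in every round until it reaches one. So $D=D_J$ is connected. The failure probability so far is at most $N(J+1)e^{-c\ell^2}$.

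For heavy $v$, let $f(v)$ be a neighbor in $D$. For light $v$, use the value of $f$ at a heavy neighbor. Fix a spanning tree of $D$.

*Cuts.* For an integer $x\ge1$, at most $2N^{\Delta x}$ sets $A_0\subseteq D$ have at most $\Delta x$ tree edges leaving them. Suppose such a set has $|\partial f^{-1}(A_0)|>\Lambda x$.

Each of these boundary edges extends to a walk of length at most five from $A_0$ to $D\setminus A_0$. A walk meets at most $\Delta^C$ others, so we can select at least $\Lambda x/(2\Delta^C)$ disjoint walks. Each has its interior in $S_{J+1}$ with probability at least $\phi^4$, independently.

Choose the polylogarithmic $\Lambda$ so that the expected number of such walks is at least $24\Delta\ell x$. By Chernoff's inequality, more than $x$ of the walks lie in $S$, except with probability $N^{-3\Delta x}$. Take a union bound over $x$ and $A_0$.

Finally, let $X$ and $A$ be as in property 2. If $X$ is empty, then $A\cap D$ is empty or all of $D$, and there is nothing to prove. Otherwise put $x=|X|$ and $A_0=A\cap D$. Every tree edge leaving $A_0$ ends in $X$, so there are at most $\Delta x$ of them. Every walk in $S$ from $A_0$ to $D\setminus A_0$ meets $X$, so at most $x$ such walks are disjoint. Hence $|\partial f^{-1}(A)|\le\Lambda x$. ∎

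*Proof of Theorem 9.* Number the classes of Lemma 13 as $0,\dots,t$. Move the weight $\mu(v)$ of each vertex to a heavy vertex within distance three in the connected set $D$ of class $0$. Call the new weights $\mu'$.

Weight crosses a cut only if it starts within distance three of a cut edge. So for some polylogarithmic $\lambda$,
$$
\mu'(v)\le\lambda,\qquad \min\{\mu'(A),\mu'(A^c)\}\le\lambda|\partial A|. \tag{4}
$$
Put $g'=\lambda(\Lambda+\Delta)$. The grouping fact gives $r\ge w/\mathrm{polylog}(w)$ disjoint connected groups in class $0$, each of weight at least $g'$. Discard one if necessary to make $r$ even, and contract the groups.

Fix another class $S$, with map $f$, and any bisection of the groups. We claim that the two halves can be perfectly matched by disjoint paths with interiors in $S$.

If not, Menger's theorem gives a separator of size less than $r/2$, consisting of some groups and a set $X\subseteq S$. More than $x=|X|$ groups remain in each half. Let $A$ be the union of the components of $\Gamma[S\setminus X]$ adjacent to a remaining group of the first half. None of them is adjacent to a remaining group of the second half.

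The map $f$ sends the heavy vertices of the former groups into $A\cup X$, and those of the latter groups outside $A$. Also $\mu'(f^{-1}(X))\le\lambda\Delta x$. Hence both $f^{-1}(A)$ and its complement have weight at least
$$
(x+1)g'-\lambda\Delta x>\lambda\Lambda x.
$$
This contradicts (4) and Lemma 13, which proves the claim.

Now apply (F6), answering the $i$-th bisection with paths in class $i$. All paths are internally disjoint. After parallel edges are removed, we obtain an $r$-vertex minor of $\Gamma$ with maximum degree at most $t$ and edge expansion at least $1/(2t)$. By (F7), it contains every graph of size $w/\mathrm{polylog}(w)$ as a minor. ∎

## 6. Discussion and extensions

With complete records, the worst-case difficulty of estimating a Gaussian graphical model depends on its number of parameters. With sufficiently incomplete records, it depends exponentially on treewidth, up to polylogarithmic factors in the exponent. The chain used by Kolar & Xing (2012) belongs to the only family, the forests, for which the factor $\gamma^{-2}$ holds without further assumptions. The lower bounds apply to every estimator, including EM.

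Three questions remain. First, we do not know whether $s(G)\ge cw$ for all graphs. The power of the logarithm in our proof is large.

Second, the construction takes several successive limits and gives no explicit bound on the condition number. It would be useful to know, graph by graph, how the cost rises from $\gamma^{-2}$ as that number grows. The lower bound also says nothing once $p\gamma$ is much larger than $w$.

Third, our loss concerns the whole distribution. A nodewise regression in a graph of degree $d$ involves only $d+1$ variables, so individual regression coefficients can be much easier to estimate. The theorems here make no claim that graph recovery has the same cost.
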